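\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\tol}{\mathtt{tol}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Eigenvector-based steplengths recover the rate of unrestarted Krylov methods for nonsymmetric and indefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient-type iteration is expected to be fast when its inverse steplengths approximate eigenvalues that are present in the current residual. We prove that this property alone forces the convergence rate that unrestarted GMRES can guarantee on a small relative neighborhood of the spectrum. It does not matter which eigenvalues are chosen, or in which order. The full rate is obtained for every nonsingular diagonalizable matrix with real eigenvalues. For complex eigenvalues in a sector of opening less than $\pi$, it is obtained up to a factor $O(\kappa^\varepsilon)$, where $\kappa$ is the ratio of the extreme moduli of the eigenvalues. The bounds hold at every iteration and do not involve the dimension. Suitable steplengths can be found with $O(\log 2\kappa\,\log 2\chi)$ matrix-vector products, where $\chi$ is the condition number of the eigenvectors. This gives a deterministic restarted Krylov method with that restart length which attains these rates and carries nothing but its iterate from one cycle to the next. In contrast, restarted GMRES can stagnate for all restart lengths up to $0.4\sqrt{\kappa-1}$, even with positive eigenvalues and $\chi\le4$.
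\end{abstract}

{\small
{\bf Keywords:} Gradient-type methods, restarted Krylov methods, Lanczos method, harmonic measure

{\bf AMS Subject Classification}: 65F10, 65K05, 31A15, 90C25}

\section{Introduction}

Iterations that keep only their current iterate are attractive for solving large linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\C^{n\times n}.
\end{equation}
The simplest is the gradient-type, or Richardson, scheme
\begin{equation}\label{scheme}
x_{k+1}=x_k+\xi_k^{-1}r_k,\qquad r_k=b-Ax_k,
\end{equation}
in which the inverse steplength $\xi_k$ is called the shift. When $A$ is symmetric positive definite (SPD), $-r_k$ is the gradient of the associated convex quadratic.

The steepest descent (SD) and minimal residual (MR) methods choose a step that is optimal for the next iterate. So does restarted GMRES \cite{SS}, over a Krylov space of small dimension. The slow zigzag that such choices produce was explained for SD by Akaike \cite{Ak}. Unrestarted Krylov methods are much faster, with a rate governed by a Green function of the spectrum \cite{DTT}. For general nonsymmetric matrices, however, they cannot be implemented with short recurrences \cite{FM}.

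A well-established remedy is to give up the optimal step \cite{RS} and to aim the shifts at eigenvalues, as in Fletcher's limited memory method \cite{Fl}. Chehab, Kemlin, Raydan and Saad \cite{CKRS} recently proposed a version of this idea that needs no history. They take relaxed MR steps, test whether the residual is close to an eigenvector, and if so apply an exact step or a short Lanczos projection. They observe a clear speed-up, but the rate they prove is that of relaxed MR. Recent analyses of related methods give $R$-linear convergence \cite{YY}, or superlinear convergence from almost every point when the cycle length exceeds half the number of distinct eigenvalues \cite{Gu}. These results leave open how much is gained, in high dimension and in the worst case, by the mere fact that the shifts hit eigenvalues.

Accelerated rates are known for methods that plan their shifts. Chebyshev nodes \cite{Yo}, random arcsine nodes \cite{AP}, Leja points \cite{Re} and the multiscale schedules of \cite{KM} start from information on the location of the spectrum. Adaptive and hybrid methods gather such information and retain it, as an inclusion set, a polynomial or approximate eigenvectors \cite{CR,Ma,Mo,NRT,ZPB}.

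In this paper we show that no planning is needed. Call a shift \emph{resonant} if the eigenvalues within a small relative distance of it carry a non-negligible part of the current residual. Our main result, Theorem~\ref{main}, states that \emph{every} sequence of resonant shifts converges at the rate of unrestarted GMRES on a neighborhood of the spectrum. This is exact for real spectra of either sign, and holds up to an arbitrarily small power of $\kappa$ for complex spectra in a sector. The matrix need not be normal. We then show that an eigenvector test produces a resonant shift after logarithmically many products with $A$. The resulting restarted method uses neither $A^*$ nor an inclusion set. Its restart length is exponentially smaller than what any residual-reducing restart needs in the worst case just to make progress.

For real spectra, our proof adapts the two-point averaging that Andrievskii and Nazarov \cite{AN} used for Lebesgue constants of Leja points. That device relies on the order of the real line. In the plane we use instead the monotonicity of harmonic measure, with auxiliary absorbing discs that compensate for the inaccuracy of the shifts. Our results concern exact arithmetic. The constants are large, very large in the complex case, and we make no claim about practical performance.

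Section~\ref{sec:obs} fixes the notation and shows the limits of locally optimal steps. Section~\ref{sec:acc} contains the main theorem and the algorithms. Section~\ref{sec:cvx} treats non-quadratic convex functions, and Section~\ref{sec:det} proves the main theorem.

\section{Observations on locally optimal steps}\label{sec:obs}

\textbf{General considerations on linear systems.} Throughout, $A=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^{-1}$ is nonsingular, $\|\cdot\|$ is the Euclidean norm, and $U$ is scaled so that $\|U\|=1$. For normal $A$ we take $U$ unitary. We set
\[
\kappa=\frac{\max_i|\lambda_i|}{\min_i|\lambda_i|},\qquad \chi=\|U^{-1}\|,\qquad \|v\|_*=\|U^{-1}v\|,
\]
so that $\|v\|\le\|v\|_*\le\chi\|v\|$. We write $\Kr_m(r)=\operatorname{span}(r,\dots,A^{m-1}r)$, and $D(z,t)$ for the closed disc with center $z$ and radius $t$.

\textbf{The reference rate.} Let $E$ be a finite union of closed discs such that $0$ lies in the unbounded component $\Omega$ of $\C\setminus E$. Let $G_E$ and $G^0_E$ be the Green functions of $\Omega\cup\{\infty\}$ with poles at $\infty$ and $0$, extended by zero outside $\Omega$. They decrease when $E$ grows. Let $\omega_E$ be the harmonic measure at $0$, that is, the law of the point where a Brownian motion started at $0$ first meets $E$. We use the classical identity \cite[Section II.4]{ST}
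\begin{equation}\label{bal}
\int\log|1-w/z|\,d\omega_E(w)=G^0_E(z)-G_E(0),\qquad z\in\C\setminus\{0\}.
\end{equation}
The relative $\rho$-neighborhood of the spectrum and its rate are
\[
K_\rho=\bigcup_iD(\lambda_i,\rho|\lambda_i|),\qquad G_\rho=G_{K_\rho}(0).
\]
Comparison with a single disc gives $G_\rho\le\log(1/\rho)$.

No Krylov method can guarantee more than $G_\rho$ per product for matrices with spectrum in $K_\rho$. Indeed, \eqref{bal} and Jensen's inequality give $\int|q|^2d\omega_{K_\rho}\ge e^{-2NG_\rho}$ for every polynomial with $\deg q\le N$ and $q(0)=1$. By Carath\'eodory's theorem, a finitely supported probability on $K_\rho$ gives the same integrals. It defines a diagonal matrix and a residual $r_0$ for which unrestarted GMRES has $\|r_N\|\ge e^{-NG_\rho}\|r_0\|$.

\textbf{Two slow examples.} Take $A=\operatorname{diag}(1,\kappa)$, a relaxation parameter $\sigma\in(0,1)$ and $\kappa$ large. Choose $r_0$ so that the relaxed MR steplength is $2/(1+\kappa)$. Both components are then multiplied by $\pm(\kappa-1)/(\kappa+1)$, and the same step repeats forever. Orbits of this kind are well known; see, e.g., \cite{He}. The angle between $r_k$ and $Ar_k$ is constant and tends to $\pi/2$ as $\kappa\to\infty$. So for any fixed threshold below $1$ and large $\kappa$, the test of \cite{CKRS} never fires.

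Without symmetry the situation is worse. GMRES is known to stagnate for arbitrary spectra \cite{GPS}, and the following example shows that well-conditioned eigenvectors do not prevent this.

\begin{proposition}\label{stag}
Let $1\le m\le0.4\sqrt{\kappa-1}$. There are a real matrix $A$ with eigenvalues in $[1,\kappa]$ and $\chi\le4$, and a vector $r_0\neq0$, such that $\|r_0-Ad\|>\|r_0\|$ for all nonzero $d\in\Kr_m(r_0)$.
\end{proposition}
\begin{proof}
Let $A_0$ be the diagonal matrix of the $m+1$ extreme points of the Chebyshev polynomial of degree $m$ for $[1,\kappa]$, and let $\ell_i$ be their Lagrange polynomials. The signs of the $\ell_i(0)$ alternate, so
\[
t:=\sum_i|\ell_i(0)|=T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\cosh\frac{2m}{\sqrt{\kappa-1}}\le\sqrt2 .
\]
Define unit vectors by $v_i=(|\ell_i(0)|/t)^{1/2}$ and $w_i=v_i\operatorname{sign}\ell_i(0)$. Then $t\,w^\top q(A_0)v=q(0)$ for $\deg q\le m$. Hence $u=tw-v$ is orthogonal to $v$, and $\|u\|^2=t^2-1\le1$. The matrix $V=I+vu^\top$ has inverse $I-vu^\top$ and condition number at most $4$. It satisfies $Vv=v$ and $V^\top v=tw$. For $A=VA_0V^{-1}$ and $r_0=v$ we get $r_0^\top A^jr_0=t\,w^\top A_0^jv=0$ for $1\le j\le m$. Thus $r_0\perp A\Kr_m(r_0)$.
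\end{proof}

\textbf{Conclusions.} Waiting for the residual to align with an eigenvector gives no worst-case gain, so the alignment has to be produced. Moreover, a method with short restarts for nonsymmetric problems must allow the residual norm to increase.

\section{Spectral acceleration techniques}\label{sec:acc}

\subsection{Resonant shifts}

Let $\eta\in(0,1)$ and $\delta\in(0,1]$. The \emph{window} of $\xi\ne0$ is the set of indices $i$ with $|1-\lambda_i/\xi|\le\eta$. We say that $\xi$ is \emph{$(\eta,\delta)$-resonant} for a nonzero vector $r=U\beta$ if
\begin{equation}\label{res}
\sum_{i:\ |1-\lambda_i/\xi|\le\eta}|\beta_i|^2\ \ge\ \delta^2\sum_i|\beta_i|^2 .
\end{equation}
For example, if $A$ is SPD and the test $\|r-\alpha Ar\|<\epsilon_{\rm eig}\|r\|$ of \cite{CKRS} holds with $\epsilon_{\rm eig}<1/2$, then $1/\alpha$ is $(2\epsilon_{\rm eig},\sqrt3/2)$-resonant. Condition \eqref{res} is far weaker than this test, since $\delta$ may be tiny. In the next theorem each shift may be used several times in a row.

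\begin{theorem}\label{main}
Let $r_{j+1}=(I-A/\xi_j)^{c_j}r_j$ for $0\le j<k$, with integers $1\le c_j\le c$, and put $N=c_0+\dots+c_{k-1}$. Assume that each $\xi_j$ is $(\eta,\delta)$-resonant for $r_j$. Then
\begin{equation}\label{bound}
\|r_k\|\le\chi\,C\,e^{-\gamma N}\|r_0\|,\qquad C=\Big(\frac{(6\kappa/\rho)^c}{\delta}\Big)^{Q},
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] The eigenvalues and the shifts are real, $0<\rho\le1/2$ and $\eta=\rho/21$. Here
\[
\gamma=G_\rho,\qquad Q=45\log(8\kappa/\rho).
\]
\item[(b)] The eigenvalues lie in a sector with vertex $0$ and half-angle $\phi<\pi/2$. Moreover $0<\rho\le\frac14\cos\phi$, $0<\varepsilon\le1/2$ and $\eta=\rho^{\,57600/(\varepsilon\cos^2\phi)}$. Here
\[
\gamma=(4\kappa)^{-\varepsilon}G_\rho,\qquad Q=17\eta^{-2}\log(e\kappa).
\]
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:det}. Note that $\eta$ does not depend on $\kappa$, that $C$ does not depend on $n$ or $N$, and that $\delta$ and $\chi$ do not affect the rate.

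\begin{remark}
Some assumption on the spectrum is needed. Let the $\lambda_i$ be the $n$-th roots of unity, and always take $\xi=\lambda_i/(1+\eta)$ for an index $i$ with largest $|\beta_i|$. This shift is $(\eta,n^{-1/2})$-resonant. Each step multiplies $\prod_i|\beta_i|$ by $(1+\eta)^n-1$, so for large $n$ the iteration diverges unless this product vanishes. We do not know whether (b) extends to all $\phi<\pi$, or whether $1/\eta$ can be taken polynomial in $1/\varepsilon$.
\end{remark}

The rate $G_\rho$ accounts for gaps and outliers in the spectrum. The next bounds ignore them.

\begin{lemma}\label{lens}
If the eigenvalues are positive and $\rho\le1/4$, then $G_\rho\ge2(3\kappa)^{-1/2-2\rho}$. In case (b), $G_\rho\ge2(\rho^2/\kappa)^{\pi/(2(\pi-\phi-8\rho))}$.
\end{lemma}
\begin{proof}
For $0<p<q$ and $0<\vartheta<\pi$, consider the lens $|\arg\frac{z-p}{q-z}|\le\vartheta$. With $\theta=\pi/(2(\pi-\vartheta))$, the function $w=(\frac{z-p}{z-q})^\theta$ maps its exterior onto the right half-plane and $\infty$ to $1$. Its Green function is therefore $\log|\frac{1+w}{1-w}|$, which is at least $2(p/q)^\theta$ at $z=0$. It remains to find a lens containing $K_\rho$. Scale $A$ so that $\min|\lambda_i|=1$ and the sector is $|\arg z|\le\phi$.

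For positive eigenvalues take $p=1/2$ and $q=3\kappa/2$. On $K_\rho$, both $|\arg(z-p)|$ and $|\arg(q-z)|$ are at most $\arcsin2\rho\le\pi\rho$. So $\vartheta=2\pi\rho$ works, and $\theta\le\frac12+2\rho$. In case (b) take $p=\rho$ and $q=\kappa/\rho$. The arguments of $z$, $1-p/z$ and $1-z/q$ are bounded in modulus by $\phi+\pi\rho/2$, $\pi\rho$ and $\pi\rho$. So $\vartheta=\phi+8\rho<\pi$ works.
\end{proof}

\subsection{A restarted method}

Algorithm~\ref{alg} finds a resonant shift in two stages. It runs the power method on the residual until the growth of the norms is nearly geometric, which yields a modulus $R$. A polynomial filter then yields the argument. The power method is deliberately stopped early: run to convergence, it would return a dominant eigenvalue however small its share of the residual.

\begin{algorithm}[ht]
\caption{Resonant restarts}\label{alg}
\begin{algorithmic}[1]
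\State Choose $\eta\le1/3$ and $B\ge\max(\chi,1/\eta)$; set $L=\lceil64\eta^{-2}\log B\rceil$ and $r=b-Ax$
\While{not converged}
\State With $v_j=A^{2Lj}r$, find the least $j\ge1$ such that $\|v_{j-1}\|\,\|v_{j+1}\|\le B\|v_j\|^2$
\State $m=2L(j+1)$, \quad $R=(\|v_{j+1}\|/\|v_{j-1}\|)^{1/(4L)}$
\State $\Xi=\{Re^{2\pi\mathrm i l/(L+1)}:0\le l\le L\}$ \Comment{In case (a), $\Xi=\{R,-R\}$.}
\State Choose $\xi\in\Xi$ maximizing $\|y_\xi\|$, where $y_\xi=2^{-L}(I+A/\xi)^Lv_j$
\State $x\gets x+\xi^{-1}\sum_{l=0}^{m-1}(I-A/\xi)^lr$, \quad $r\gets(I-A/\xi)^mr$
\EndWhile
\end{algorithmic}
\end{algorithm}

A cycle computes $Ar,\dots,A^mr$ and forms everything else from these vectors, with a correction in $\Kr_m(r)$. So the restart length is $m$, and $N$ in Theorem~\ref{main} is exactly the number of products performed after computing $r_0$.

\begin{proposition}\label{loc}
In every cycle of Algorithm~\ref{alg},
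\[
m\le\bar m:=8L+4L^2\frac{\log\kappa}{\log B}=O(\eta^{-4}\log B\,\log2\kappa),
\]
and $\xi$ is $(\eta,(2\kappa)^{-m})$-resonant for $r$.
\end{proposition}
\begin{proof}
The ratios $\|v_j\|/\|v_{j-1}\|$ lie between $\chi^{-1}\min|\lambda_i|^{2L}$ and $\chi\max|\lambda_i|^{2L}$. Each failed test multiplies the ratio by more than $B$. Hence $B^{j-1}\le B^2\kappa^{2L}$, which gives $m\le\bar m$.

Let $P_i=|(U^{-1}v_j)_i|^2/\|v_j\|_*^2$ and $X_i=\max(|\lambda_i|/R,R/|\lambda_i|)^2$. The test and the choice of $R$ give $\|(A/R)^{\pm2L}v_j\|^2\le B\|v_j\|^2$. Passing to the norm $\|\cdot\|_*$, and then using Jensen's inequality, we get
\begin{equation}\label{mom}
\sum_iP_iX_i^{2L}\le2B^3\le B^4,\qquad \sum_iP_iX_i^{-L}\ge B^{-2}.
\end{equation}
Put $k_i(\xi)=|(1+\lambda_i/\xi)/2|^{2L}$, so that $\|y_\xi\|_*^2=\|v_j\|_*^2\sum_iP_ik_i(\xi)$. By the discrete Parseval identity, the mean of $k_i$ over $\Xi$ is
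\[
4^{-L}\sum_{l=0}^L\binom Ll^2\Big(\frac{|\lambda_i|}R\Big)^{2l}\ge\frac{X_i^{-L}}{L+1}.
\]
The same lower bound holds in case (a), since $k_i(\xi)\ge X_i^{-L}$ when $\xi$ has the sign of $\lambda_i$. Maximizing $\|y_\xi\|$ instead of $\|y_\xi\|_*$ loses a factor of at most $B$. As $2(L+1)\le B^8$, the chosen shift satisfies
\begin{equation}\label{tot}
\sum_iP_ik_i(\xi)\ge\frac1{(L+1)B^4}\ge2B^{-12}.
\end{equation}
For $i$ outside the window of $\xi$, the parallelogram law gives
\[
\tfrac14|1+\lambda_i/\xi|^2\le X_i-\tfrac14\eta^2\le(1-\tfrac14\eta^2)X_i^2 .
\]
By \eqref{mom}, these indices contribute at most $e^{-L\eta^2/4}B^4\le B^{-12}$ to \eqref{tot}. The window thus contributes at least $B^{-12}\ge e^{-L}$. There $k_i\le e^L$, so its $P$-mass is at least $e^{-2L}$. Finally $P_i\le\kappa^{4Lj}|\beta_i|^2/\|r\|_*^2$, where $r=U\beta$. Hence \eqref{res} holds with $\delta=e^{-L}\kappa^{-2Lj}\ge(2\kappa)^{-m}$.
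\end{proof}

\begin{corollary}\label{cor}
In cases (a) and (b) of Theorem~\ref{main}, and from every starting point, Algorithm~\ref{alg} reduces $\|r\|$ by a factor $\tol\in(0,1)$ within
\[
\gamma^{-1}\big(\log(\chi/\tol)+2Q\bar m\log(6\kappa/\rho)\big)+\bar m
\]
products. If $\log B=O(\log(\chi/\eta))$, this has the following consequences.
\begin{itemize}
\item[(i)] For real spectra and fixed $\rho$, the restart length is $O(\log2\kappa\log2\chi)$ and the number of products is at most $G_\rho^{-1}\big(\log(1/\tol)+O(\log^3 2\kappa\,\log2\chi)\big)$.
\item[(ii)] For positive spectra and $\rho=1/\log60\kappa$, the restart length is $O(\log^6 2\kappa\,\log2\chi)$ and the number of products is $O\big(\sqrt\kappa\,(\log(1/\tol)+\log^8 2\kappa\,\log2\chi)\big)$.
\item[(iii)] For fixed $\phi<\pi/2$ and $\varepsilon'>0$, a suitable fixed $\eta$ gives restart length $O(\log2\kappa\log2\chi)$ and $O\big(\kappa^{\pi/(2(\pi-\phi))+\varepsilon'}\log(2\chi/\tol)\big)$ products for all spectra in a sector of half-angle $\phi$.
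\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} with $c=\bar m$ and $\delta=(2\kappa)^{-\bar m}$. For (ii) and (iii) use Lemma~\ref{lens}, with $\rho$ and $\varepsilon$ small enough in (iii).
\end{proof}

In particular, (ii) applies to the matrices of Proposition~\ref{stag}, on which restarted GMRES does not move.

\begin{remark}[A logarithmic length is needed for resonance]
The divided difference on the nodes $3^j$, $0\le j\le2m+1$, has coefficients of alternating sign and annihilates polynomials of degree at most $2m$. Its even and odd nodes thus define two SPD problems with $\kappa=9^m$ in which $r,Ar,\dots,A^mr$ have the same Gram matrix. For $\eta\le1/3$ no shift is resonant for both. So this Gram matrix cannot always determine a resonant shift when $m\le\log_9\kappa$.
\end{remark}

\subsection{A monotone Lanczos-based variant}\label{sec:lan}

For SPD matrices there is a simpler rule. The method of \cite{CKRS} starts Lanczos once the eigenvector test succeeds. We run Lanczos \emph{until} it succeeds. Starting from $r$, stop at the first step $m$ at which the largest Ritz value $\theta$ and its unit Ritz vector $y$ satisfy
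\begin{equation}\label{ritz}
\|Ay-\theta y\|\le\epsilon_{\rm eig}\,\theta ,
\end{equation}
where $0<\epsilon_{\rm eig}<1/2$, and take $\xi=\theta$ in \eqref{scheme}. Since $\theta\ge r^\top Ar/r^\top r$, this step is no longer than the SD step, and it decreases the quadratic.

\begin{proposition}\label{lan}
This rule stops with $m\le1+\log\kappa/\log(1+\epsilon_{\rm eig}^2)$, and $\theta$ is $(2\epsilon_{\rm eig},(\epsilon_{\rm eig}/(2\kappa))^m)$-resonant for $r$.
\end{proposition}
\begin{proof}
Write $\epsilon=\epsilon_{\rm eig}$. Suppose \eqref{ritz} fails at some step. The next Krylov space contains $y$ and $Ay$. The compression of $A$ to their span is positive definite and maps $y$ to $Ay$. So its largest eigenvalue, and hence the next largest Ritz value, is at least $\|Ay\|^2/\theta>(1+\epsilon^2)\theta$. This bounds $m$.

At each failed step the next off-diagonal Lanczos coefficient is at least the Ritz residual, so it exceeds $\epsilon\min\lambda_i$. The $j$-th Lanczos vector is $\varphi_j(A)r/\|r\|$, where $\varphi_j$ is the monic polynomial of the $j-1$ previous Ritz values divided by $j-1$ of these coefficients. Thus $|\varphi_j(\lambda_i)|\le(\kappa/\epsilon)^{j-1}$ for $j\le m$, and $y=\varphi(A)r/\|r\|$ with $|\varphi(\lambda_i)|\le\sqrt m(\kappa/\epsilon)^{m-1}$. By \eqref{ritz}, the part of $y$ in the window has norm at least $\sqrt3/2$. So \eqref{res} holds with $\delta=\frac{\sqrt3}{2\sqrt m}(\epsilon/\kappa)^{m-1}\ge(\epsilon/(2\kappa))^m$.
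\end{proof}

\section{Extension to non-quadratic convex functions}\label{sec:cvx}

The rule of Section~\ref{sec:lan} uses only current information, so it applies when the Hessian varies. Let $f\in C^2(\R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq MI$ with $\mu>0$, let $x^*$ be its minimizer, and write $g_k=\nabla f(x_k)$. Fix $\rho\in(0,1/2]$. Compute $\theta_k$ from $\nabla^2f(x_k)$ and $g_k$ by \eqref{ritz}, with $\epsilon_{\rm eig}=\rho/42$. Set $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the first of $\theta_k^{-1},\theta_k^{-1}/2,\dots$ such that
\begin{equation}\label{arm}
f(x_k-\alpha g_k)\le f(x_k)-\tfrac14\alpha\|g_k\|^2 .
\end{equation}
The process stops if $g_k=0$.

\begin{theorem}
From every $x_0$, the process either stops at $x^*$ or converges to $x^*$ with $\limsup_k\|g_k\|^{1/k}\le e^{-G_\rho}$, where $G_\rho$ is defined by $A=\nabla^2f(x^*)$.
\end{theorem}
\begin{proof}
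Inequality \eqref{arm} holds for $\alpha\le3/(2M)$, so $\alpha_k\ge3/(4M)$. Hence $g_k\to0$ and $x_k\to x^*$. Since $\theta_k\in[\mu,M]$ is at least the Rayleigh quotient of $g_k$, Taylor's formula gives
\[
f(x_k-g_k/\theta_k)\le f(x_k)-\|g_k\|^2/(2\theta_k)+o(\|g_k\|^2).
\]
So eventually $\alpha_k=1/\theta_k$ and $g_{k+1}=(I-A/\theta_k)g_k+o(\|g_k\|)$. By Proposition~\ref{lan}, $\theta_k$ is $(\rho/21,\delta)$-resonant for $g_k$ with respect to $\nabla^2f(x_k)$, where $\delta$ depends only on $M/\mu$ and $\rho$.

Fix $N$, and take a subsequence along which $\|g_{k+N}\|/\|g_k\|$ tends to its upper limit. Refine it so that, for $0\le j\le N$, the vectors $g_{k+j}/\|g_k\|$ converge to some $r_j$, the numbers $\theta_{k+j}$ converge to some $\xi_j$, orthonormal eigendecompositions of $\nabla^2f(x_{k+j})$ converge, and the windows are constant. Then $r_{j+1}=(I-A/\xi_j)r_j$. If $r_N\ne0$, the inequalities \eqref{res} pass to the limit, and Theorem~\ref{main}(a) gives $\|r_N\|\le Ce^{-NG_\rho}$. This bound is trivial if $r_N=0$. Consequently $\limsup\|g_k\|^{1/k}\le C^{1/N}e^{-G_\rho}$, and $C$ does not depend on $N$.
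\end{proof}

\section{Detailed analysis of resonant iterations}\label{sec:det}

We now prove Theorem~\ref{main}. We may assume $k\ge1$ and $r_k\ne0$. Multiplying $A$ and the shifts by a scalar, we arrange that $1\le|\lambda_i|\le\kappa$ and, in case (b), $|\arg\lambda_i|\le\phi$. Every window is nonempty, so $|\xi_j|\ge1/(1+\eta)$ and
\begin{equation}\label{crude}
|1-\lambda_i/\xi_j|\le3\kappa\qquad\text{for all }i,j.
\end{equation}

\subsection{Preliminaries: reading the iteration backwards}

Write $r_j=U(\beta_{i,j})_i$. Let $P_j$ be the probability on the window of $\xi_j$ that is proportional to $|\beta_{i,j}|^2$. For $j<l<k$ define
\[
\Phi(l,j)=\sum_iP_l(i)\log|1-\lambda_i/\xi_j| .
\]
This is the mean logarithmic amplification, at step $j$, of the components that are resonant at the later step $l$. Sums run over the support of $P_l$. They are finite because a component that is nonzero at step $l$ was nonzero before.

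We scan the indices from $k-1$ down to $0$ and select a few of them. We maintain a mixture of the selected distributions whose amplification we can bound at all other steps. The next lemma shows that changing the mixture is cheap, provided weight moves only to the index just selected.

\begin{lemma}\label{back}
Let $\J\subset\{0,\dots,k-1\}$ contain $k-1$. For each $j<k$ let $a_j$ be a probability on $\{l\in\J:l\ge j\}$. Assume that, for some real numbers $\varphi_j$,
\begin{align}
a_j(l)&\le a_{j+1}(l)&&\text{for all }l\in\J,\ l>j,\label{mono}\\
\textstyle\sum_la_j(l)\Phi(l,j)&\le\varphi_j&&\text{for all }j\notin\J.\label{cost}
\end{align}
Then, with $\Lambda=c\log3\kappa+\log(1/\delta)$,
\[
\log\|r_k\|_*\le\log\|r_0\|_*+\sum_{j\notin\J}c_j\varphi_j+|\J|\Lambda .
\]
\end{lemma}
\begin{proof}
Let $F_j=\log\|r_j\|_*$, and $H_j(l)=\frac12\sum_iP_l(i)\log(|\beta_{i,j}|^2/P_l(i))$ for $j\le l$. Jensen's inequality, resonance and the recursion give, respectively,
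\[
H_j(l)\le F_j,\qquad H_j(j)\ge F_j-\log(1/\delta),\qquad H_{j+1}(l)=H_j(l)+c_j\Phi(l,j)\quad(j<l).
\]
Set $\Psi_j=\sum_la_j(l)H_j(l)$. If $j\notin\J$, then \eqref{mono} forces $a_j=a_{j+1}$, so $\Psi_{j+1}\le\Psi_j+c_j\varphi_j$. If $j\in\J$ and $j<k-1$, the numbers $a_{j+1}(l)-a_j(l)$, $l>j$, are nonnegative with sum $a_j(j)$. Therefore
\[
\sum_{l>j}a_{j+1}(l)H_j(l)\le\sum_{l>j}a_j(l)H_j(l)+a_j(j)F_j\le\Psi_j+\log(1/\delta),
\]
and \eqref{crude} gives $\Psi_{j+1}\le\Psi_j+\Lambda$. Likewise $F_k\le F_{k-1}+c\log3\kappa\le\Psi_{k-1}+\Lambda$. Add these inequalities and use $\Psi_0\le F_0$.
\end{proof}

\subsection{Real spectra}

The mixture used here has two components and a prescribed mean, as in \cite{AN}.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix $z=x+\mathrm iy\in\partial K_\rho$ and put $d_j=|z-\xi_j|$. We have $|z-\lambda_i|\ge\rho|\lambda_i|$ for all $i$. Taking $i$ in the window of $\xi_j$ gives
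\begin{equation}\label{dist}
d_j\ge(\rho(1-\eta)-\eta)|\xi_j|\ge19\eta|\xi_j| .
\end{equation}
So all eigenvalues in this window lie within $d_j/19$ of $\xi_j$, and so does $\mu_j=\sum_iP_j(i)\lambda_i$. The numbers $h_j=|\mu_j-x|+|y|$ lie between $|z-\mu_j|$ and $\sqrt2|z-\mu_j|$, whence
\begin{equation}\label{hj}
h_j\le\tfrac32d_j,\qquad \rho/2\le h_j\le4\kappa .
\end{equation}

\emph{Selection.} Call $j$ a right index if $\mu_j\ge x$, and a left index otherwise. During the backward scan, the \emph{references} are the most recently selected right index $l^+$ and left index $l^-$, when they exist. A right index $j$ is selected if there is no right reference, or if the window of some reference contains an eigenvalue larger than $\xi_j+d_j/4$. A left index is selected if there is no left reference, or if such a window contains an eigenvalue smaller than $\xi_j-d_j/4$. Let $\J$ be the set of selected indices.

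Once $j$ has been processed, define $a_j$ as follows. A lone reference has weight $1$. Two references have the weights for which $a_j(l^+)\mu_{l^+}+a_j(l^-)\mu_{l^-}=x$. All other indices have weight $0$. We check the hypotheses of Lemma~\ref{back} for a right index $j$; the left case is symmetric.

\emph{Selected indices.} If there was no right reference, \eqref{mono} is clear. Otherwise, the window of a reference $l$ contains an eigenvalue above $\xi_j+d_j/4$. With $e=\xi_l-\xi_j$ we have $d_l\le d_j+|e|$, so $d_j/4<e+(d_j+|e|)/19$. This forces $e>3d_j/16$, and then
\[
\mu_l-\mu_j\ge e-\frac{d_l+d_j}{19}\ge\frac{18e-2d_j}{19}\ge\frac{d_j}{14}.
\]
Hence $l=l^+$, and $h_l\ge\frac{22}{21}h_j$ by \eqref{hj}. The weight of $l^+$ drops to zero. The weight $(\mu_{l^+}-x)/(\mu_{l^+}-\mu_{l^-})$ of a left reference decreases when $\mu_{l^+}$ is replaced by $\mu_j$. So \eqref{mono} holds. Counting both sides with \eqref{hj}, we get $|\J|\le2+44\log(8\kappa/\rho)\le Q$.

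\emph{Other indices.} If $j$ is not selected, the mixture $\sum_la_j(l)P_l$ has mean eigenvalue at least $x$. On its support, $v=(\xi_j-\lambda_i)/d_j\ge-1/4$. The inequality $\log|v|\le v-1$ holds for all $v\ge-1/4$, because $\log4>5/4$. So the mean of $\log|v|$ is at most $(\xi_j-x)/d_j-1\le0$. This is \eqref{cost} with $\varphi_j=\log|1-z/\xi_j|$.

\emph{Conclusion.} Let $p(z)=\prod_{j<k}(1-z/\xi_j)^{c_j}$. By \eqref{dist}, $|1-z/\xi_j|\ge\rho/2$ for every $j$. Lemma~\ref{back} thus gives
\[
\|r_k\|_*\le C\,|p(z)|\,\|r_0\|_*\qquad\text{for every }z\in\partial K_\rho .
\]
The zeros of $p$ lie in the interior of $K_\rho$. So $\log|p|-NG_{K_\rho}$ is harmonic on the unbounded component of the complement, including at $\infty$. This component contains $0$, since $K_\rho$ misses the imaginary axis. As $p(0)=1$, the minimum principle provides $z\in\partial K_\rho$ with $|p(z)|\le e^{-NG_\rho}$, and \eqref{bound} follows.
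\end{proof}

\subsection{Complex spectra}

Here the weights $a_j$ come from the harmonic measure of small discs around the selected eigenvalues. If that measure were carried by the windows themselves, \eqref{bal} would give \eqref{cost} at once. Moving it onto the windows causes an error that can be much larger than $G_\rho$. We offset this error by absorbing some of the harmonic measure near the negative axis.

Put
\[
s=\cos\phi,\qquad\tau=\rho^{36/\varepsilon},\qquad\text{so that}\quad\eta=\tau^{1600/s^2}.
\]
In particular $3\eta\le\tau\le\rho\le s/4$ and $\eta\le1/100$. Call $t\in\{1,4,4^2,\dots\}$ \emph{occupied} if $t\le|\lambda_i|<4t$ for some $i$. Let $T$ be the union of the \emph{traps} $D(-t,\tau t)$ over the occupied $t$. There are at most $\log_4(4\kappa)$ traps. They are disjoint and lie in the left half-plane, whereas $K_\rho$ lies in the right half-plane. We first show that they cost little.

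\begin{lemma}\label{trap}
$G_{K_\rho\cup T}(0)\ge(4\kappa)^{-\varepsilon}G_\rho$.
\end{lemma}
\begin{proof}
Since $1-\varepsilon\ge4^{-\varepsilon}$, it suffices to show that adding one trap loses a factor of at most $1-\varepsilon$. Let $E$ be the union of $K_\rho$ and some traps, and let $T'=D(-t,\tau t)$ be another trap. Put $u=G_E$ and $u'=G_{E\cup T'}$. The function $u$ is positive and harmonic for $|z+t|<2t/3$. By Harnack's inequality, $u(-t)/3\le u\le3u(-t)$ on $\Delta=D(-t,t/3)$.

Choose an eigenvalue $\lambda$ with $t\le|\lambda|<4t$, and let
\[
\psi(z)=\log\frac{3|z-\lambda|}{\rho|z+t|}.
\]
Then $\psi\ge0$ for $|z-\lambda|\ge\rho|\lambda|$, and $\psi\ge\log(1/\tau)$ on $\partial T'$. On $\partial\Delta$ we have $\psi\le\log(48/\rho)\le4\log(1/\rho)$. Both $\psi$ and $u-u'$ are harmonic in the exterior of $E\cup T'$, including at $\infty$. The maximum principle gives $u-u'\le3u(-t)\psi/\log(1/\tau)$ there. Hence, on $\partial\Delta$,
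\[
u-u'\le36\,\frac{\log(1/\rho)}{\log(1/\tau)}\,u=\varepsilon u .
\]
So $u'-(1-\varepsilon)u$ is nonnegative on $\partial(E\cup\Delta)$. It is harmonic in the exterior of $E\cup\Delta$ and tends to $+\infty$ at infinity. It is therefore nonnegative at $0$.
\end{proof}

The next lemma is the key estimate. The term containing $7\eta$ represents the error described above.

\begin{lemma}\label{key}
Let $S\subset K_\rho$ be a finite union of closed discs, $\omega=\omega_{S\cup T}$ and $\Gamma=G_{S\cup T}(0)$. If $\zeta$ is an eigenvalue with $D(\zeta,\eta|\zeta|)\subset S$, then
\[
\int_S\log\big(|1-w/\zeta|+7\eta|w/\zeta|\big)\,d\omega(w)\le-\Gamma .
\]
\end{lemma}
\begin{proof}
Let $t$ be the occupied number with $t\le|\zeta|<4t$. For a set $E$ put $W_E=\int_E\log(1+|w|/t)\,d\omega(w)$, and let $Y=\Gamma+W_S+W_T$. By concavity, $\log(1+av)\ge a\log(1+v)$ for $a\in[0,1]$ and $v\ge0$. If $u=u_0(1+u_1)$ with $|\arg u_0|\le\phi$ and $|u_1|\le s/4$, then $\Re u\ge s|u|/2$, and so
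\begin{equation}\label{cone}
\log|1+u|\ge\tfrac s2\log(1+|u|).
\end{equation}
This applies to $u=w/t$ for $w\in S$, and to $u=-w/\zeta$ for $w\in T$. We use \eqref{bal} three times.

\emph{At the eigenvalue.} Since $G^0_{S\cup T}(\zeta)=0$, \eqref{bal} and \eqref{cone} give
\begin{equation}\label{slack}
\int_S\log|1-w/\zeta|\,d\omega=-\Gamma-\int_T\log|1-w/\zeta|\,d\omega\le-\Gamma-\tfrac s8W_T .
\end{equation}

\emph{At the center of the trap.} In the same way, $z=-t$ gives
\[
\Gamma+\tfrac s2W_S\le\int_T-\log|1+w/t|\,d\omega .
\]
On the boundary of $D(-t,\tau t)$ the integrand is $\log(1/\tau)$, while $\log(1+|w|/t)\ge1/2$. On larger traps the integrand is negative. On smaller traps $|w|/t\le5/16$, so it is at most $2\log(1+|w|/t)$. The integral is thus at most $2\log(1/\tau)W_T$, and
\begin{equation}\label{YW}
Y\le\tfrac5s\log(1/\tau)\,W_T .
\end{equation}

\emph{On a circle.} For $|z-\zeta|=|\zeta|/2$ we have $|z|\ge t/2$, so \eqref{bal} gives $G^0_{S\cup T}(z)\le2Y$. Average \eqref{bal} over this circle and subtract its value at $\zeta$. The result is
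\[
\int\log^+\frac{|\zeta|}{2|w-\zeta|}\,d\omega(w)\le2Y .
\]
Hence the disc $Z=D(\zeta,\sqrt\eta|\zeta|)$ satisfies $\omega(Z)\le2Y/\log\frac1{2\sqrt\eta}\le8Y/\log(1/\eta)$.

\emph{The error.} The integral in the statement exceeds the left side of \eqref{slack} by
\[
\mathcal E=\int_S\log\Big(1+\frac{7\eta|w|}{|w-\zeta|}\Big)d\omega(w).
\]
On the support of $\omega$ we have $|w-\zeta|\ge\eta|\zeta|$, so inside $Z$ the integrand is at most $\log15<3$. Outside $Z$,
\[
\frac{|w|}{|w-\zeta|}\le\eta^{-1/2}\min(|w/\zeta|,2)\le2\eta^{-1/2}\log(1+|w|/t).
\]
Using $\sqrt\eta\log(1/\eta)\le1$ and then \eqref{YW}, we obtain
\[
\mathcal E\le\frac{24Y}{\log(1/\eta)}+14\sqrt\eta\,Y\le\frac{40Y}{\log(1/\eta)}\le\frac{200\log(1/\tau)}{s\log(1/\eta)}W_T=\frac s8W_T .
\]
Together with \eqref{slack}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
\emph{Selection.} For each $j$ choose an eigenvalue $\zeta_j$ in the window of $\xi_j$. Start from $S_k=\emptyset$. For $j=k-1,\dots,0$, set $S_j=S_{j+1}$ if $D(\zeta_j,\eta|\zeta_j|)\subset S_{j+1}$. Otherwise put $j$ in $\J$ and set $S_j=S_{j+1}\cup D(\zeta_j,3\eta|\zeta_j|)$. All these sets lie in $K_\rho$.

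If $j<l$ are both selected, then $|\zeta_j-\zeta_l|>\eta|\zeta_l|$. So the points $\log\zeta_l$, $l\in\J$, are $\eta/2$-separated in the rectangle $[0,\log\kappa]\times[-\pi/2,\pi/2]$. Comparing areas gives $|\J|\le17\eta^{-2}\log(e\kappa)=Q$.

\emph{Weights.} Let $\omega_j=\omega_{S_j\cup T}$. The traps do not separate $0$ from $S_j$, so $\omega_j(S_j)>0$. Define
\[
a_j(l)=\frac{\omega_j(S_l\setminus S_{l+1})}{\omega_j(S_j)},\qquad l\in\J,\ l\ge j .
\]
If a path first meets $S_j\cup T$ at a point of $S_{j+1}\cup T$, then it first meets $S_{j+1}\cup T$ at the same point. Hence $\omega_j\le\omega_{j+1}$ on subsets of $S_{j+1}\cup T$. In passing from $j+1$ to $j$, the numerators with $l>j$ therefore do not increase, and the denominator $1-\omega_j(T)$ does not decrease. This proves \eqref{mono}.

\emph{Other indices.} Let $j\notin\J$. Take $l\in\J$ with $l>j$, a point $w\in S_l\setminus S_{l+1}$, and $i$ in the window of $\xi_l$. Then
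\[
\frac{\lambda_i}{\xi_j}=\frac w{\zeta_j}\,q,\qquad q=\frac{\lambda_i}{\xi_l}\cdot\frac{\xi_l}{\zeta_l}\cdot\frac{\zeta_l}w\cdot\frac{\zeta_j}{\xi_j},\qquad|q-1|\le\frac{(1+\eta)^2}{(1-\eta)(1-3\eta)}-1\le7\eta .
\]
So $\Phi(l,j)\le\log(|1-w/\zeta_j|+7\eta|w/\zeta_j|)$ for every such $w$. Integrate with respect to $\omega_j$ and sum over $l$. Lemmas~\ref{key} and~\ref{trap} give
\[
\sum_la_j(l)\Phi(l,j)\le-\frac{G_{S_j\cup T}(0)}{\omega_j(S_j)}\le-G_{K_\rho\cup T}(0)\le-\gamma .
\]

\emph{Conclusion.} Lemma~\ref{back} with $\varphi_j=-\gamma$ yields
\[
\log\|r_k\|_*\le\log\|r_0\|_*-\gamma N+Q(\Lambda+c\gamma).
\]
Since $\gamma\le\log(1/\rho)$, the last term is at most $\log C$. This proves \eqref{bound}.
\end{proof}

\end{document}
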